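# The Demand Matching Problem in Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demand matching problem places a knapsack constraint at every node of a graph. Shepherd and Vetta showed that the fully polynomial time approximation scheme (FPTAS) for one knapsack extends to trees. We ask how much further it extends, and answer this for every minor-closed class of graphs. Assuming P ≠ NP, instances without parallel edges admit an FPTAS exactly when the class omits some $K_{2,t}$. Outerplanar graphs are one such class. If parallel edges are allowed then, assuming the Exponential Time Hypothesis, there is an FPTAS exactly when the class omits some outerplanar graph as well. For the classes in between, a quasi-polynomial running time with exponent $\Theta(\log n)$ is sufficient and, under that hypothesis, necessary. The same boundaries govern the exact solution of the cardinality problem. Finally, for every proper minor-closed class we give an approximation scheme whose exponent does not depend on the accuracy, improving on a scheme of Ahmadian and Friggstad.

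## 1 Introduction

A knapsack problem can be approximated by rounding the profits and recording, for each rounded profit, the least capacity needed to earn it [12]. Capacities are hard constraints and cannot be rounded, so the method depends on there being only one of them to record. Indeed, two knapsacks competing for the same items already admit no FPTAS unless P = NP [4, 5]. In the *demand matching problem* there is a knapsack at every node of a graph, and each edge is an item which, if chosen, occupies the knapsacks at both of its ends. We wish to know which graphs couple their knapsacks loosely enough for an FPTAS to survive.

The problem was introduced by Shepherd and Vetta [20], and most later work concerns constant factors in general graphs. Parekh [18] showed that the natural linear program has integrality gap 3, and Goemans and Pan [9] recently obtained a $(2.914+\epsilon)$-approximation. Less is known for restricted graphs. Shepherd and Vetta proved that the problem is MAXSNP-hard in general, and that on trees it has an FPTAS and is exactly solvable for unit profits. Ahmadian and Friggstad [1] gave a polynomial time approximation scheme (PTAS) for graphs that exclude a fixed minor; its exponent grows as the accuracy improves. They also ruled out an FPTAS for planar graphs unless P = NP. We know of no FPTAS for a class beyond trees, and the location of the boundary does not seem to have been considered.

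Treewidth alone does not locate it. Two competing knapsacks form the graph $K_{2,t}$, which has treewidth two. The same difficulty appears to arise in an outerplanar graph, since both ends of a chord may have many edges on each side of it, and a dynamic program would then have to record two loads exactly. Our approach is to separate such nodes by cutting *edges*. The decisions on a small edge cut can be enumerated, and once they are fixed the two sides no longer interact. We show that in a simple graph with no $K_{2,t}$ minor, any two nodes are separated by $O(\log n)$ edges. This is just few enough to enumerate. With parallel edges, each adjacent pair of nodes carries a number rather than a bit, and we show that the resulting quasi-polynomial running time is unavoidable under the Exponential Time Hypothesis.

Several of our tools come from elsewhere. We organise edge cuts by the construction of Hagerup, Katajainen, Nishimura and Ragde [10] for mimicking networks. Parallel edges are summarised by their trade-off between profit and demand, as in [9]. Our Theorem 4 is a finite relative of Kurkofka's theorem on infinitely edge-connected graphs [15], and we derive it from a theorem of Huynh, Joret, Micek and Wood [11]. Our scheme for proper minor-closed classes follows [1] in guessing a few edges at each node, rounding the others and pruning. The rounding is in the style of Lampis [16]; see [17] for a recent use of such methods in planar graphs. The new step is to confine the guesses to short lists, in the spirit of Solomon's sparsifiers for matchings [21].

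### 1.1 Demand Matchings and Graph Classes

An instance $I$ consists of a loopless multigraph $G=(V,E)$, an integer capacity $b_v$ for each node, and a positive integer demand $d_e$ and profit $p_e$ for each edge. The *load* that a set $M\subseteq E$ puts on $v$ is $d(M\cap\delta(v))$, where $\delta(v)$ is the set of edges at $v$. The set is a *demand matching* if no load exceeds its capacity. We seek a demand matching of maximum profit OPT. In the *cardinality problem* all profits are one.

We discard isolated nodes, and edges that do not fit on their own. We write $n=|V|$, $m=|E|$, and $|I|$ for the length of the input. An approximation scheme finds profit at least $(1-\epsilon)$OPT. It is an FPTAS if it takes time $(|I|/\epsilon)^{O(1)}$, and an *efficient* PTAS (EPTAS) if it takes time $f(\epsilon)|I|^{O(1)}$. Taking $\epsilon=1/(m+1)$ in any scheme solves the cardinality problem exactly.

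A *bundle* is the set of all edges joining a given adjacent pair of nodes. Replacing each bundle by one edge gives the *underlying graph* $\bar G$. The instance is *simple* if $G=\bar G$. For a class $\mathcal G$ of simple graphs, an instance is *on* $\mathcal G$ if $\bar G\in\mathcal G$. For a simple graph $H$, we let $\lambda(H)$ be the largest number of edge-disjoint paths joining two distinct nodes. The Exponential Time Hypothesis (ETH) [13] implies that 3-SAT with $r$ variables cannot be solved in time $2^{o(r)}$.

One point needs care. It is remarked in [20] that two nodes joined by parallel edges admit no FPTAS. This applies when an edge may make different demands at its two ends. With one demand per edge, as here, such an instance is a single knapsack.

### 1.2 An Overview of the Paper

Every minor-closed class $\mathcal G$ falls in one row of the following table.

| The class $\mathcal G$ | Simple instances | Parallel edges allowed |
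|---|---|---|
| omits some $K_{2,t}$ and some outerplanar graph | FPTAS | FPTAS |
| omits some $K_{2,t}$, contains every outerplanar graph | FPTAS | time $(\lvert I\rvert/\epsilon)^{O(\log n)}$, with optimal exponent under ETH |
| contains every $K_{2,t}$, but not every graph | EPTAS; no FPTAS unless P = NP | the same |
| contains every graph | no PTAS unless P = NP [20] | the same |

Forests and cacti lie in the first row, outerplanar graphs in the second, and series-parallel and planar graphs in the third. The exponents of our algorithms depend on $\mathcal G$.

Section 2 gives the lower bounds, all of which hold for the cardinality problem. In Section 3 we bound $\lambda$ in graphs with no $K_{2,t}$ minor. Section 4 turns these bounds into the algorithms of the first two rows. Section 5 presents the EPTAS, which applies to the first three rows. The results are assembled in Section 6.

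## 2 Hardness Results

### 2.1 Many Edge-Disjoint Paths

The hardness of $K_{2,t}$ is essentially the two-knapsack argument of [4, 5]. We give it in a form which shows that edge-disjoint paths, and not only node-disjoint ones, cause the difficulty.

The *diamond graph* $D_0$ is an edge $uv$, and $D_{h+1}$ is obtained from $D_h$ by replacing every edge with two paths of length two. These graphs are series-parallel, and they contain no subdivision of $K_{2,4}$. To see the latter, note that a node has degree at most two when it is created. A round of replacements increases the number of internally disjoint paths between two nodes only if they were adjacent. The increase is then one, and they are never adjacent again.

**Theorem 1.** *The cardinality problem is NP-hard for simple instances on subgraphs of the graphs $K_{2,t}$, where $t$ is part of the input. It is also NP-hard for simple instances on subgraphs of the diamond graphs.*

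*Proof.* Take an instance $a_1,\dots,a_t$ of Partition, with even sum. Let $G$ be a union of edge-disjoint $u$–$v$ paths $P_1,\dots,P_t$ of even length, in which the second, fourth, … nodes of each path have degree two. Call these the *middle* nodes. We may take $G=K_{2,t}$, or take $t$ of the $2^h$ paths that make up $D_h$, where $t\le 2^h\le 2t$.

Give the edges of $P_i$ demand $a_i$, and its middle nodes capacity $a_i$. Give every other node capacity equal to half the total demand of its edges. Each edge has exactly one middle end, and a demand matching has at most one edge at each middle node.

Suppose a demand matching has an edge at every middle node. Its total demand is then $d(E)/2$, which is the total capacity of the other nodes. So all of those are saturated, and the edges chosen at $u$ solve the Partition instance. Conversely, given a solution $J$, take the odd-numbered edges of $P_i$ for $i\in J$ and the even-numbered edges for $i\notin J$. This is a demand matching with an edge at every middle node. □

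### 2.2 Outerplanar Graphs with Parallel Edges

We build a gadget that transmits a number from one node to another. Let $(A_1,K_1),\dots,(A_h,K_h)$ be pairs of positive integers, called *digits*, and put

$$L_i=\sum_{j\le i}K_jA_j,\qquad Z_i=\Big\{\sum_{j\le i}a_jA_j : a_j\in\{0,1,\dots,K_j\}\Big\}.$$

We require that $A_i>L_{i-1}$ for each $i$.

The *link* $R_i$ has two terminals $x$ and $y$, which as yet have no capacities. The link $R_0$ has no other nodes and no edges. To form $R_i$, take a new node $c$ of capacity $L_i$, a copy of $R_{i-1}$ from $x$ to $c$, and a copy from $c$ to $y$. Then add $K_i$ parallel edges $xc$ and $K_i$ parallel edges $cy$, all of demand $A_i$.

By induction, the underlying graph of $R_h$ together with the edge $xy$ is outerplanar, with $xy$ on the outer face. The link has $2^h+1$ nodes and at most $2^{h+1}\max_iK_i$ edges. Let $Q_0=0$ and $Q_i=2Q_{i-1}+K_i$. A demand matching of $R_i$ with $Q_i$ edges is called *full*.

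**Lemma 1.** *No demand matching of $R_i$ has more than $Q_i$ edges. Moreover:*

*(i) for each $z\in Z_i$, some full demand matching puts load $z$ on $x$ and load $L_i-z$ on $y$;*

*(ii) for each full demand matching there is $z\in Z_i$ such that the load on $x$ is at least $z$ and the load on $y$ is at least $L_i-z$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$ we have $(K_i+1)A_i>L_i$, so at most $K_i$ of the new edges can be chosen. The bound $Q_i$ follows by induction.

For (i), write $z=aA_i+z'$ with $z'\in Z_{i-1}$. Choose $a$ new edges $xc$ and $K_i-a$ new edges $cy$, and use $z'$ in both copies. The load on $c$ is $K_iA_i+(L_{i-1}-z')+z'=L_i$, and the loads on $x$ and $y$ are as required.

For (ii), a full demand matching has $a$ new edges $xc$ and $K_i-a$ new edges $cy$ for some $a$, and it is full in both copies. Let $z_1$ and $z_2$ be the numbers given by (ii) for the first and second copies. The constraint at $c$ gives

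$$K_iA_i+(L_{i-1}-z_1)+z_2\le L_i,$$

that is, $z_2\le z_1$. Put $z=aA_i+z_1$. The load on $x$ is at least $z$, and the load on $y$ is at least $(K_i-a)A_i+L_{i-1}-z_2\ge L_i-z$. □

A link with about $k$ digits, each of range $2^k$, has size $2^{O(k)}$ but carries $k^2$ bits. We use these bits to pass a truth assignment around a ring.

**Theorem 2.** *Under ETH, the cardinality problem on outerplanar graphs with parallel edges cannot be solved in time $|I|^{o(\log n)}$. Hence these instances have no approximation scheme running in time $(|I|/\epsilon)^{o(\log n)}$.*

*Proof.* Take a formula with variables $\xi_0,\dots,\xi_{r-1}$ and $s\ge2$ distinct clauses, each with at most three literals on distinct variables. We may assume that $r=k^2$, and we have $s=O(r^3)$. Identify a truth assignment with the integer $X=\sum_i\xi_i2^i$. Divide the positions $0,\dots,r-1$ into $k$ blocks of $k$ consecutive positions.

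We construct links numbered $0,1,\dots,s$. Link $j$ has set $Z^j$, total $L^j$ and full size $Q^j$, and we also give it a shift $\theta_j$. Link 0 has the digits $(8\cdot2^{ik},\,2^k-1)$ for $0\le i<k$, and $\theta_0=0$. Thus $Z^0$ consists of the numbers $8X$.

Now consider clause $j$. Let $\sigma_i$ be $1$ if $\xi_i$ occurs in it positively, $-1$ if negatively, and $0$ otherwise. Split the blocks into at most $k+6$ intervals so that each variable of the clause is an interval by itself. The first digit of link $j$ is $(1,2)$. Then, in increasing order of position, an interval of length $\ell$ starting at $i$ contributes the digit

$$(8\cdot2^i+\sigma_i,\ 2^\ell-1).$$

The earlier digits have total at most $2+8(2^i-1)+3<8\cdot2^i-1$, so the requirement on the digits holds. We obtain

$$Z^j=\Big\{8X+\sum_i\sigma_i\xi_i+g\ :\ 0\le X<2^r,\ g\in\{0,1,2\}\Big\}.$$

Let $\nu$ be the number of negated literals in the clause, and set $\theta_j=3-\nu$. The number of true literals is $T(X)=\nu+\sum_i\sigma_i\xi_i$. So the elements of $Z^j-\theta_j$ are the numbers $8X+(T(X)+g-3)$. The bracket lies between $-3$ and $2$, and it can be made zero exactly when $T(X)\ge1$. Therefore

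$$8X+\theta_j\in Z^j\quad\text{if and only if}\quad X\text{ satisfies clause }j.\tag{1}$$

Take nodes $v_0,\dots,v_s$, with indices modulo $s+1$, and place link $j$ with $x=v_j$ and $y=v_{j+1}$. Give $v_{j+1}$ the capacity $L^j-\theta_j+\theta_{j+1}$. The underlying graph is contained in a cycle with an outerplanar graph glued along each of its edges, so it is outerplanar.

We claim that there is a demand matching with $\sum_jQ^j$ edges if and only if the formula is satisfiable. Given a satisfying assignment $X$, apply Lemma 1(i) to link $j$ with $z=8X+\theta_j$. Each $v_j$ then has load equal to its capacity.

Conversely, a demand matching of this size is full in every link. Let $z_j\in Z^j$ be given by Lemma 1(ii). The constraint at $v_{j+1}$ yields

$$z_{j+1}-\theta_{j+1}\le z_j-\theta_j .$$

Going around the ring, all these differences are equal. Their common value is $z_0=8X$ for some $X$, and by (1) this $X$ satisfies every clause.

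Each link has at most $k+7$ digits, each $K_i$ is at most $2^k$, and all numbers have $O(r)$ bits. So the instance has length $2^{O(k)}$ and can be built in that time. An algorithm running in time $|I|^{o(\log n)}$ would decide the formula in time $2^{o(k^2)}=2^{o(r)}$. □

## 3 Edge Cuts in Graphs with No $K_{2,t}$ Minor

Throughout this section $t\ge2$, and $H$ is a simple graph with no $K_{2,t}$ minor. A set of nodes is *connected* if it is non-empty and induces a connected subgraph. We start with a standard observation.

**Lemma 2.** *Let $X$ and $Y$ be disjoint connected sets with no edge between them. There is a set $S$ of at most $t-1$ other nodes such that $X$ and $Y$ lie in different components $X'$ and $Y'$ of $H-S$, and every node of $S$ has a neighbour in each of $X'$ and $Y'$.*

*Proof.* Let $S\subseteq V(H)\setminus(X\cup Y)$ be minimal subject to separating $X$ from $Y$. By minimality, each of its nodes has a neighbour in both components. Contracting $X'$ and $Y'$ gives a $K_{2,|S|}$ minor, so $|S|<t$. □

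### 3.1 A Logarithmic Bound

**Theorem 3.** *If $H$ has $n$ nodes, then $\lambda(H)\le t^2\log_2(2n)$.*

*Proof.* We may assume that $H$ is connected. Fix distinct nodes $u$ and $v$. We maintain a partition of the nodes into connected sets $X\ni u$ and $Y\ni v$ and a remainder $W$. At most $t-1$ nodes of $X$, and at most $t-1$ nodes of $Y$, will have a neighbour in $W$. Initially $X=\{u\}$ and $Y=\{v\}$, so at most one edge joins $X$ to $Y$.

Suppose that $W\ne\emptyset$. Delete the edges between $X$ and $Y$, and apply Lemma 2 to the resulting graph. This gives $S\subseteq W$ and components $X'$ and $Y'$. By symmetry we may assume that $|Y'\setminus Y|\le|X'\setminus X|$. Keep $Y$, and replace $X$ and $W$ by

$$X^*=V(H)\setminus Y',\qquad W^*=Y'\setminus Y.$$

Then $|W^*|\le|W|/2$.

The set $X^*$ is connected. Indeed $X'\cup S$ is connected, and any component other than $X'$ and $Y'$ lies in $W$ and so has a neighbour in $S$. Every edge of $H$ between $X^*$ and $Y'$ either joins $X$ to $Y$ or has an end in $S$. So only nodes of $S$ can join $X^*$ to $W^*$, and the invariant is kept.

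Each edge between $X^*$ and $Y$ that did not join $X$ to $Y$ runs from $S$ to one of the at most $t-1$ nodes of $Y$ with a neighbour in $W$. Since $H$ is simple, there are at most $(t-1)^2$ such edges.

After at most $\log_2(2n)$ rounds, $W$ is empty. We then have a cut separating $u$ from $v$ with at most $1+(t-1)^2\log_2(2n)$ edges. □

The logarithm is needed. The underlying graph of the link $R_h$ is outerplanar, has $2^h+1$ nodes, and contains $h$ edge-disjoint paths between its terminals. We show next that outerplanar graphs are the only reason for $\lambda$ to grow.

### 3.2 Excluding an Outerplanar Graph

An *$\ell$-rope from $x$* is a union of $\ell$ edge-disjoint paths from $x$ to one other node, called its far end.

**Lemma 3.** *Suppose that $H$ has $t(\ell+1)$ edge-disjoint $x$–$y$ paths, where $\ell\geq 1$. Then it contains an $x$–$y$ path $Q$, an $\ell$-rope $A$ from $x$, and an $\ell$-rope $B$ from $y$, such that $A$ and $B$ are node-disjoint, $A$ meets $Q$ only in $x$, and $B$ meets $Q$ only in $y$.*

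*Proof.* Let $Q$ be a shortest $x$–$y$ path, so that $Q$ is induced. Delete its first edge and apply Lemma 2 to $\{x\}$ and $V(Q)\setminus\{x\}$. We obtain a set $S$, and the component $X'$ containing $x$. All but at most one of the given paths avoid the deleted edge, and each of these first leaves $X'$ at a node of $S$. At least $\ell$ do so at the same node. Their initial segments form a rope $A$ inside $X'\cup S$, which meets $Q$ only in $x$.

Restore the deleted edge, and let $Z=X'\cup S\cup(V(Q)\setminus\{y\})$. This set is connected. The node $y$ has at most $t$ neighbours in $Z$: one on $Q$, and the others in $S$. Delete the edges from $y$ to $Z$ and apply Lemma 2 to $\{y\}$ and $Z$. At least $t\ell$ of the given paths survive. Following them from $y$, at least $\ell$ first reach the new separator at the same node. This gives a rope $B$ that avoids $Z$. □

We use the following theorem of Huynh, Joret, Micek and Wood [11], proved independently by Dang and Thomas [7]. *Let $F_1$ be a graph that becomes a forest on deleting one node, and let $F_2$ be outerplanar. Then every 2-connected graph of sufficiently large pathwidth has $F_1$ or $F_2$ as a minor.* Note that $K_{2,t}$ is a valid choice of $F_1$.

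**Theorem 4.** *For every $t\ge 2$ and every outerplanar graph $F$, there is a constant that bounds $\lambda(H)$ for all simple graphs $H$ with no $K_{2,t}$ minor and no $F$ minor.*

*Proof.* Let $\phi(\ell)=t(\ell+1)$, and define $\ell_0=2$ and $\ell_{h+1}=\phi(\phi(\ell_h))$. We claim that every $\ell_h$-rope from a node $x$ of $H$ contains a subdivision of the complete binary tree of height $h$, rooted at $x$. This is clear for $h=0$.

Given an $\ell_{h+1}$-rope from $x$ to $y$, apply Lemma 3 inside it. We obtain a path $Q$ and $\phi(\ell_h)$-ropes $A$ and $B$. Let $z$ be the far end of $A$, and apply Lemma 3 again inside $A$. We obtain an $x$–$z$ path $Q'$ and an $\ell_h$-rope $B'$ from $z$ that meets $Q'$ only in $z$.

The paths $Q$ and $Q'$ share only $x$. The ropes $B$ and $B'$ are disjoint, and they meet $Q\cup Q'$ only in $y$ and $z$ respectively. By induction they contain subdivided binary trees of height $h$ rooted at $y$ and $z$. Adding $Q$ and $Q'$ proves the claim.

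Now suppose that $\lambda(H)\ge\ell_h$. All paths between two given nodes pass through the same sequence of blocks, entering and leaving each at the same nodes. So some block contains an $\ell_h$-rope. This block is 2-connected, and it has pathwidth at least $h/2$, since the binary tree of height $h$ does. The theorem quoted above therefore bounds $h$. □

## 4 An FPTAS for Graphs with Small Edge Cuts

### 4.1 A Dynamic Program on Regions

The next algorithm is exact, and is pseudo-polynomial in the profits only. It divides each part of a tree decomposition into regions, so that no region has more than one load to record.

**Theorem 5.** *Fix $w$. Suppose that $\bar G$ has treewidth at most $w$, that the profits sum to $P$, and that the subsets of any one bundle have at most $s$ different total profits. Then an optimal demand matching can be found in time*

$$s^{O(\lambda(\bar G))}\,(|I|+P)^{O(1)},$$

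*where the constants depend only on $w$.*

*Proof.* Write $\lambda=\lambda(\bar G)$. For an edge $e$ of $\bar G$, and each profit $q$ attained by a subset of its bundle, let $d_e(q)$ be the least demand of such a subset. The usual knapsack recursion computes these values. An *assignment* to a set of edges of $\bar G$ gives each edge $e$ one such value $q_e$. It earns $q_e$ from $e$ and puts load $d_e(q_e)$ on both ends. We want the most profitable assignment to all edges that overloads no node.

From a tree decomposition [2] we obtain a construction of $\bar G$ in the standard way [6]. Each intermediate graph $G'$ is a subgraph of $\bar G$ and has a set $A$ of at most $w+1$ *active* nodes. We start from empty graphs, finish with $A=\emptyset$, and use polynomially many operations of the following kinds.

(a) Add a new isolated active node.

(b) Add an edge between two active nodes.

(c) Make an active node inactive.

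(d) Take the union of two graphs that have the same active nodes, and share no other node and no edge.

*Regions.* For $X\subseteq A$, call a set $U$ of nodes an *$X$-cut* if $U\cap A=X$. It is *minimum* if the fewest possible edges of $G'$ leave it. Any two nodes can be separated by deleting $\lambda$ edges, so at most $(w+1)^2\lambda$ edges leave a minimum $X$-cut. Put $\kappa=2^{w+1}(w+1)^2\lambda$. We maintain a partition of the nodes of $G'$ into *regions* such that:

(I) each region contains at most one active node;

(II) for each $X\subseteq A$, some minimum $X$-cut is a union of regions;

(III) at most $\kappa$ edges of $G'$ join different regions.

In (a) the new node forms its own region. In (b) and (c) the regions are unchanged. In (d) we unite the two regions containing each active node. Clearly (I) is preserved, and at most $2\kappa$ edges now join different regions.

Property (II) is also preserved. This is clear for (a). In (b), the new edge leaves either all $X$-cuts or none. If $c$ is made inactive in (c), then the better of an old minimum $X$-cut and an old minimum $(X\cup\{c\})$-cut is a new minimum $X$-cut. In (d), the size of an $X$-cut is the sum of its sizes in the two graphs, so the union of two minimum $X$-cuts is minimum.

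After each operation we restore (III) as follows. For each $X\subseteq A$, find a minimum $X$-cut $U_X$ that is a union of regions, by a minimum cut computation with the regions contracted. Take $U_\emptyset=\emptyset$. Then merge any regions that lie in exactly the same sets $U_X$. The sets $U_{\{a\}}$ keep the active nodes apart, so (I) holds. Each $U_X$ remains a union of regions, so (II) holds. Every edge between the new regions leaves some $U_X$, so (III) holds.

*Tables.* Let $R$ be a region, $\sigma$ an assignment to the edges of $G'$ leaving $R$, and $q$ an integer with $0\le q\le P$. Consider the assignments of profit $q$ to the edges inside $R$ that, together with $\sigma$, overload no node of $R$. If there are none, let $f_R(\sigma,q)=\infty$. Otherwise let $f_R(\sigma,q)$ be the least load, including that from $\sigma$, which they put on the active node of $R$. If $R$ has no active node, this least load is taken to be 0.

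The table of the new region in (a) is trivial. In (b), we extend $\sigma$ by $q_e$ and add $d_e(q_e)$ to the entries of the two regions concerned. In (c), the finite entries of the region concerned become 0. In (d), two regions $R_1$ and $R_2$ meet only in their common active node, and

$$f_{R_1\cup R_2}(\sigma_1\cup\sigma_2,q)=\min_{q_1+q_2=q}\big(f_{R_1}(\sigma_1,q_1)+f_{R_2}(\sigma_2,q_2)\big).$$

In (b) and (d), any entry exceeding the capacity of the active node is reset to $\infty$.

Merges are performed two regions at a time, and at most one of the two has an active node. We minimise $f_{R_1}+f_{R_2}$ over all assignments to the edges between the two regions, and over all ways of dividing the rest of the profit $q$ between them. This is correct because the two regions interact only through those edges, and at least one of the two terms is 0 or $\infty$.

Each update enumerates assignments to at most $2\kappa$ edges, so it takes time $s^{2\kappa}(|I|+P)^{O(1)}$. At the end there is a single region, and OPT is the largest $q$ with a finite entry. An optimal solution is found by tracing back. □

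### 4.2 The Approximation Schemes

**Theorem 6.** *Fix $t$, and consider instances whose underlying graph has no $K_{2,t}$ minor.*

*(i) Simple instances admit an FPTAS.*

*(ii) Instances with parallel edges admit an approximation scheme running in time $(|I|/\epsilon)^{O(\log n)}$.*

*(iii) If a fixed outerplanar graph is also excluded as a minor, then instances with parallel edges admit an FPTAS.*

*The cardinality problem can be solved exactly, in polynomial time in cases (i) and (iii), and in time $|I|^{O(\log n)}$ in case (ii).*

*Proof.* Since $K_{2,t}$ is planar, the treewidth is bounded by a function of $t$ [19]. Let $p_{\max}$ be the largest profit. Replace each $p_e$ by $\lfloor mp_e/(\epsilon p_{\max})\rfloor$, and discard edges whose profit becomes zero. This loses at most $\epsilon p_{\max}\le\epsilon\,$OPT, and it gives $P\le m^2/\epsilon$.

Now apply Theorem 5. In case (i) we have $s=2$, and $\lambda(\bar G)=O(\log n)$ by Theorem 3, so $s^{O(\lambda(\bar G))}$ is polynomial in $n$. In the other cases $s\le P+1$. We then use Theorem 3 for (ii) and Theorem 4 for (iii). For the cardinality problem $P=m$, and no rounding is needed. □

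## 5 An EPTAS for Proper Minor-Closed Classes

We first treat instances whose underlying graph has treewidth at most $w$, with parallel edges allowed. Let $k\ge2$ be an integer. Scale the profits as in Theorem 6 with $\epsilon=1/k$, and then round each down to a power of $1+1/k$. This loses at most a $2/k$ fraction of the optimum, and it leaves $c=O(k\log(km))$ distinct profits. In the two lemmas below, OPT refers to the rounded profits.

### 5.1 Short Lists

Orient $\bar G$ so that every node has out-degree at most $w$, which is possible in any graph of treewidth at most $w$. Direct each edge of $G$ in the same way as its bundle. Fix an ordering of $E$ by non-decreasing demand. An edge is *early* if it is among the first $k$ edges of its profit in its bundle.

Let $K=k+2wk^3$. The *list* $C_v$ of a node $v$ consists of:

- all early edges with tail $v$;
- for each profit value, the first $K$ early edges of that profit with head $v$, or all of them if there are fewer.

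Thus $|C_v|\le c(wk+K)$. A *threshold* $\tau_v$ is either zero or one of the $c$ profits. An edge $e\in\delta(v)$ is *heavy at $v$* if $p_e>\tau_v$, and *light at $v$* otherwise.

**Lemma 4.** *There are thresholds with $\sum_v\tau_v\le 2\,\mathrm{OPT}/k$, and a demand matching $M$ with $p(M)\ge(1-1/k)\mathrm{OPT}$, such that for each node $v$ at most $k$ edges of $M$ are heavy at $v$, and all of these belong to $C_v$.*

*Proof.* Take an optimal demand matching $M^*$ that uses an initial segment of the edges of each profit in each bundle. Let $\tau_v$ be the $k$th largest profit in $M^*\cap\delta(v)$, or zero if this set has fewer than $k$ edges. Then $k\tau_v\le p(M^*\cap\delta(v))$, which gives the bound on the thresholds. Fewer than $k$ edges of $M^*$ are heavy at $v$. By the choice of $M^*$, they are all early.

Call $f\in M^*$ *misplaced* if, for some end $v$, it is heavy at $v$ but is not in $C_v$. In that case $v$ is the head of $f$, and $C_v$ contains $K$ early edges with head $v$, profit $p_f$ and demand at most $d_f$. These are heavy at $v$, so at least $K-k=2wk^3$ of them lie outside $M^*$. Choose one of the latter uniformly at random as the *substitute* $f'$. Make these choices independently, and put $e'=e$ for each $e\in M^*$ that is not misplaced.

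Say that $e'$ is *spoilt* if one of its ends is the tail of the substitute of some misplaced edge $f\ne e$. Let $M$ consist of the edges $e'$ that are not spoilt. These edges are distinct, since two equal substitutes spoil each other.

Fix a node $x$. A bundle has at most $k$ early edges of each profit, so a given substitute has tail $x$ with probability at most $1/(2wk^2)$. This probability is zero unless its head is an out-neighbour of $x$. At most $wk$ misplaced edges have such a head. It follows that, whatever the choice of $e'$, it is spoilt with probability at most $2\cdot wk/(2wk^2)=1/k$. Hence some outcome has $p(M)\ge(1-1/k)$OPT.

It remains to check each node $v$. If $v$ is the tail of a substitute, then no other edge at $v$ can be in $M$. That substitute fits on its own, and it belongs to $C_v$ because it is early.

Otherwise, each edge $e'$ of $M$ at $v$ is one of two kinds. It is an edge of $M^*$ that is not misplaced, or it is a substitute in $C_v$ for an edge $e$ at $v$ with the same profit and no smaller demand. So neither the load on $v$ nor the number of edges heavy at $v$ has increased, and the heavy edges all lie in $C_v$. □

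### 5.2 Rounding the Light Edges

A *label* for $v$ consists of a threshold $\tau_v$ and a set $T_v\subseteq C_v$ with $|T_v|\le k$ and $d(T_v)\le b_v$. Its *residual capacity* is $r_v=b_v-d(T_v)$.

Suppose that every node has a label. A set $M$ of edges *respects* the labels if, for each $v$, every edge of $M$ that is heavy at $v$ lies in $T_v$. Let $\ell_v$ be the total demand of the edges of $M$ that are light at $v$. The *score* of $M$ and the labels is

$$(1-2/k)\,p(M)-\sum_v\tau_v .$$

**Lemma 5.** *If $M$ respects the labels and $\ell_v\le(1+1/k)r_v$ for every $v$, then we can find in polynomial time a demand matching whose profit is at least the score.*

*Proof.* At each node with $\ell_v>r_v$, sort the light edges of $M$ by non-decreasing marginal profit $p_e/d_e$. Mark the shortest initial segment whose removal leaves light demand at most $r_v$.

Without its last edge, this segment has demand less than $\ell_v-r_v\le\ell_v/k$. By the sorting, that part has profit at most $p(M\cap\delta(v))/k$. The last edge has profit at most $\tau_v$. Deleting all marked edges therefore costs at most $2p(M)/k+\sum_v\tau_v$. It leaves a load of at most $d(T_v)+r_v=b_v$ on each $v$. □

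**Theorem 7.** *If $\bar G$ has treewidth at most $w$, then a demand matching of profit at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $f(w,\epsilon)|I|^{O(1)}$, where the exponent is an absolute constant.*

*Proof.* By [2, 3], we can find a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$. By adding copies of bags, we may assume that each edge of $G$ has its own leaf, whose bag contains both of its ends. The tree remains binary and has depth $D=O(\log(2m))$.

Put $\gamma=1/(4k(D+1))$. Given a label for $v$, define the grid

$$\Gamma_v=\{0\}\cup\Big\{\frac{r_v}{4km}(1+\gamma)^j : j=0,1,2,\dots\Big\}.$$

For a set $M$, we define a *rounded load* of $v$ at each bag containing $v$. At a leaf, take $d_e$ if the leaf has an edge $e$ that is in $M$ and light at $v$, and take zero otherwise. At any other bag, take the sum of the rounded loads of $v$ at the children containing $v$. In both cases round the result up to $\Gamma_v$. If $r_v=0$, a positive number rounds to $\infty$.

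Let $\tilde\ell_v$ be the rounded load at the highest bag containing $v$. Clearly $\tilde\ell_v\ge\ell_v$. Suppose that $\ell_v\le r_v$. Raising small demands to the least positive grid value adds at most $r_v/(4k)$ in total. Apart from this, each level of the tree contributes a factor of at most $1+\gamma$. Hence

$$\tilde\ell_v\le(1+\gamma)^{D+1}\Big(1+\frac1{4k}\Big)r_v\le e^{1/(2k)}\,r_v\le\Big(1+\frac1k\Big)r_v .$$

Call $M$ and its labels *admissible* if $M$ respects the labels and $\tilde\ell_v\le(1+1/k)r_v$ for every $v$. Take the demand matching and thresholds of Lemma 4, and let $T_v$ be the set of its edges that are heavy at $v$. This choice is admissible, and its score is at least $(1-5/k)$OPT. Conversely, Lemma 5 applies to any admissible choice. So it is enough to find an admissible choice of maximum score.

We do this by dynamic programming from the leaves. A state at a bag specifies a label and a rounded load for each node of the bag. Rounded loads never decrease as we move up the tree, so values above $(1+1/k)r_v$ are discarded. For each state we record the best contribution to the score from the edges at the leaves below, and from the thresholds of nodes that occur only in lower bags.

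At a leaf we decide whether to take its edge, subject to the labels of its ends. At any other bag we combine states of the children whose labels agree with those chosen for the bag, and then add and round the loads. The thresholds of the nodes in the root bag are subtracted at the end.

A node has at most $(c+1)(|C_v|+1)^k$ labels, and each label allows $O(\gamma^{-1}\log(km))$ rounded loads. So the work at each bag is

$$\big(wk\log(2m)\big)^{O(wk)}\,|I|^{O(1)}.$$

Since $(\ln x)^a\le a!\,x$ for all $x\ge1$ and all positive integers $a$, this has the required form. Allowing for the rounding of the profits, we obtain at least $1-7/k$ times the original optimum. Take $k=\lceil7/\epsilon\rceil$. □

**Theorem 8.** *For every minor-closed class $\mathcal G$ other than the class of all graphs, the demand matching problem on $\mathcal G$ has an EPTAS, even with parallel edges.*

*Proof.* Demaine, Hajiaghayi and Kawarabayashi [8] prove the following. There is a constant $c_{\mathcal G}$ such that, for any $k$, the edges of a graph in $\mathcal G$ can be partitioned in polynomial time into $k+1$ sets, any $k$ of which form a graph of treewidth at most $c_{\mathcal G}k$.

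Apply this to $\bar G$ with $k=\lceil2/\epsilon\rceil$. For each of the sets in turn, delete its bundles and apply Theorem 7 with accuracy $\epsilon/2$. One of the sets carries at most a $1/(k+1)$ fraction of the profit of an optimal solution. So the best result has profit at least $(1-\epsilon)$OPT. □

## 6 The Classification

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(i) If P ≠ NP, then simple instances on $\mathcal G$ admit an FPTAS if and only if $\mathcal G$ omits some $K_{2,t}$.*

*(ii) Under ETH, arbitrary instances on $\mathcal G$ admit an FPTAS if and only if $\mathcal G$ omits some $K_{2,t}$ and some outerplanar graph.*

*(iii) If P ≠ NP, then instances on $\mathcal G$, simple or arbitrary, admit an EPTAS if and only if $\mathcal G$ omits some graph.*

*Parts (i) and (ii) remain true when "admit an FPTAS" is replaced by "have a cardinality problem that is solvable in polynomial time".*

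*Proof.* The algorithms are given by Theorems 6 and 8. A class containing every $K_{2,t}$ is hard by Theorem 1, and a class containing every outerplanar graph is hard, with parallel edges, by Theorem 2. Recall here that ETH implies P ≠ NP. For the class of all graphs, the problem is MAXSNP-hard on simple instances [20]. □

For simple instances, our algorithms also apply when an edge makes different positive demands at its two ends. In Section 4, use the appropriate demand at each end. In Section 5 every edge is then early, and each node orders its edges by the demands they make on it. This covers the maximum generalised assignment problem whenever its bipartite graph of items and bins lies in the class concerned. With unequal demands *and* parallel edges, two nodes already encode the two-dimensional knapsack problem, which has no EPTAS unless W[1] = FPT [14].

We have not classified classes that are not minor-closed. The diamond graphs of Theorem 1 show that excluding $K_{2,t}$ as a subdivision is not enough, even at treewidth two. On the other hand, Theorem 5 gives an FPTAS on any class in which both the treewidth and $\lambda$ are bounded. We do not know whether, with parallel edges allowed, these two conditions are necessary for every class.
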